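\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\nopt}{n_{\mathrm{opt}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
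\DeclareMathOperator{\cond}{cond}

\title{Nearly optimal local transfer operators\\ for nonsymmetric multilevel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known optimal transfer operators for nonsymmetric algebraic two-grid methods are dense, and they give no information about coarser levels. We show that a single multilevel hierarchy with block diagonal transfer operators matches them on all levels, up to polylogarithmic factors in the number of coarse variables and in the radius of the smoother. Our benchmark is the smallest number $\nopt(L)$ of coarse variables with which some two-grid method halves the error in some $B$-norm with $\cond(B)\le\beta$. Its transfer operators are arbitrary, and its smoother only has to act within graph distance $L$.

For every nonsingular $n\times n$ matrix $A$ we construct, from $A$ and a bound $\kappa$ for its condition number, a V-cycle with least squares coarse problems that reduces the Euclidean error by a prescribed factor $\varepsilon\le 1/2$. Its level of length scale $D$ has between $\nopt(2D)$ and $\Theta\,\nopt(\lfloor D/\Theta\rfloor)$ variables, where $\Theta$ is polylogarithmic in $n\kappa\beta/\varepsilon$. No symmetry, definiteness, normality or approximation property is assumed. If the graph is $d$-dimensional and $\nopt(L)=O(1+n/L^{\alpha})$ with $\alpha\ge d-1$, one cycle has nearly linear cost. For $\alpha=d$ the setup cost is nearly linear if $d=2$ and nearly $n^{6/5}$ if $d=3$. A Weyl-type bound for the number of small singular values implies the hypothesis on $\nopt$. All results are for exact arithmetic.
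\end{abstract}

\section{Introduction}\label{sec:intro}

We study algebraic multigrid (AMG) methods for a linear system $Ax=f$ whose matrix is nonsingular but may be nonsymmetric and indefinite. Much is known about the best two-grid method for a prescribed smoother. If $A$ is Hermitian positive definite (HPD), an optimal interpolation consists of generalized eigenvectors of $A$ and the symmetrized smoother \cite{XZ,BCKFH}. For nonsymmetric $A$, eigenvector based operators were analyzed in \cite{Ali,Krz}. Compatible operators, which make the coarse-grid correction orthogonal in some inner product, were studied in \cite{SM}. Nabben and Rooch \cite{NR1} unified these approaches and determined optimal compatible transfer operators in the norm induced by an arbitrary HPD matrix $B$.

These results tell us how many coarse variables are needed, but they do not yield a solver. The optimal operators are dense, they come from a global eigenvalue problem, and compatibility generally involves $B^{-1}$ or $A^{-H}$. They also depend on the smoother and on $B$, and it is unclear how to choose either. The joint optimization of smoother and coarse space is mentioned, and left aside, in \cite[Section~5.2]{XZ}. Finally, two-grid optimality gives no control of the coarse problem, whereas the multilevel bounds in \cite{MS,NR2} need assumptions on every level. This leads to the following question. If good two-grid methods with dense transfer operators exist for $A$, does a good sparse multilevel method exist, and can it be found without knowing those two-grid methods?

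In this article we answer the question for all smoothers of bounded radius. We compare with the smallest number $\nopt(L,\beta)$ of coarse variables that suffices for the convergence factor $1/2$. The minimum is taken over all smoothers acting within graph distance $L$, all transfer operators and all $B$ with $\cond(B)\le\beta$. For every nonsingular matrix we construct a convergent V-cycle with block diagonal transfer operators whose level $\ell$, of length scale $D_\ell$, has dimension $n_\ell$ with
\begin{displaymath}
 \nopt(2D_\ell,\beta)\le n_\ell\le\Theta\,\nopt(\lfloor D_\ell/\Theta\rfloor,\beta).
\end{displaymath}
The factor $\Theta$ is polylogarithmic in $n$, $\beta$, the condition number of $A$ and the inverse of the prescribed convergence factor. Thus one hierarchy is nearly optimal on all levels and against all such smoothers and norms at once. On a $d$-dimensional graph, the cycle has nearly linear cost whenever $\nopt(L,\beta)=O(1+n/L^{d-1})$. This allows far more coarse variables than the $n/L^d$ of standard coarsening, and they may be distributed in any way. The result is a theoretical one: we assume exact arithmetic, and the logarithmic factors are large.

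Several ingredients of the method are known. The smoother is a least squares variant of the restricted additive Schwarz method \cite{CS}. The coarse spaces are a regularized version of the optimal local approximation spaces of Babu\v{s}ka and Lipton \cite{BL}. Two-level methods that combine Schwarz smoothing with such local spectral spaces are analyzed in \cite{SMS,NP,KSA}, and multilevel versions for HPD and least squares problems are given in \cite{BSSS,SAWT}. Our use of powers of the smoother is an algebraic counterpart of the iterated Caccioppoli argument of Bebendorf and Hackbusch \cite{BH}. Multilevel methods of nearly linear cost are available for symmetric elliptic operators with rough coefficients \cite{Owh} and for diffusion operators with Weyl-type spectral decay \cite{CM}. The complexity estimates for the hierarchical factorizations in \cite{HY,GD} assume that the blocks produced during the factorization have small numerical rank. To our knowledge, the comparison of the computed levels with optimal two-grid methods for the original matrix is new. It is possible because our local problems measure the residual of the original system on every level. No property of a coarse matrix has to be assumed or inherited.

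Section~\ref{sec:two} defines the benchmark and extracts the one property of two-grid methods that we need. In Section~\ref{sec:method} we construct the V-cycle and prove its convergence. Section~\ref{sec:opt} contains the optimality theorem and the work estimates, followed by examples that explain the assumptions and the exponents.

\section{Local smoothers and two-grid methods}\label{sec:two}

We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\dist(x,\calV)$ for the Euclidean distance from $x$ to a subspace $\calV$, and $\calR(C)$ for the range of a matrix $C$. For HPD $B$ we put $\norm{C}_B=\norm{B^{1/2}CB^{-1/2}}$ and $\cond(B)=\norm{B}\norm{B^{-1}}$. Throughout, $n\ge2$ and $A\in\C^{n\times n}$ is nonsingular and scaled such that
\begin{equation}\label{eq:scale}
 \norm{A}\le1\qquad\text{and}\qquad\norm{A^{-1}}\le\kappa .
\end{equation}
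In particular $\kappa\ge1$.

We fix an undirected graph $G$ on $\{1,\dots,n\}$ in which $i\ne k$ are adjacent whenever $a_{ik}\neq0$. One can always take the graph of $|A|+|A|^T$. The distance in $G$ is denoted by $\delta$, and diameters of index sets refer to $\delta$. For an index set $\Omega$ let $N_r(\Omega)=\{k:\delta(k,\Omega)\le r\}$, and let $\chi_\Omega$ be the diagonal projection onto the coordinates in $\Omega$.

\begin{definition}\label{def:radius}
Let $L\in\N_0$. A matrix $S=I-XA$ is a \emph{smoothing step of radius $L$} if $x_{ik}=0$ whenever $\delta(i,k)\ge L$.
\end{definition}

The matrix $X$ plays the role of the smoother $M^{-1}$ in \cite{NR1}. It may be singular, and $S$ need not be a contraction in any norm. For example, $\nu$ Jacobi steps have radius $\nu$, and a Gauss--Seidel sweep with $c$ colors has radius $c$. An additive Schwarz step on subdomains of diameter less than $L$ has radius $L$. The identity
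\begin{displaymath}
 (I-X_2A)(I-X_1A)=I-(X_1+X_2-X_2AX_1)A
\end{displaymath}
shows that radii add when smoothing steps are composed.

Let $P,R\in\C^{n\times n_c}$ be such that $R^HAP$ is nonsingular. We consider the two-grid error operator
\begin{equation}\label{eq:E}
 E=S_2\,(I-\Pi_A(P,R))\,S_1,\qquad \Pi_A(P,R)=P(R^HAP)^{-1}R^HA,
\end{equation}
with $\Pi_A=0$ if $n_c=0$. We say that $E$ has radius $L$ if $S_1$ and $S_2$ are smoothing steps whose radii add up to at most $L$. There is no sparsity requirement for $P$ and $R$.

\begin{definition}\label{def:nopt}
For $L\in\N_0$ and $\beta\ge1$, let $\nopt(L,\beta)$ be the smallest $n_c\in\{0,\dots,n\}$ for which there are an operator \eqref{eq:E} of radius $L$ and an HPD matrix $B$ with $\cond(B)\le\beta$ and $\norm{E}_B\le\frac12$.
\end{definition}

This number is nonincreasing in $L$ and in $\beta$, and $\nopt(0,\beta)=n$. The minimization over $P$ and $R$ can be carried out with the optimal compatible operators of \cite[Section~4]{NR1}. We repeat the short argument because we do not impose the smoothing assumption made there.

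\begin{proposition}\label{prop:sv}
We have $\nopt(L,\beta)\le k$ if and only if there are a smoothing step $S$ of radius $L$ and an HPD matrix $B$ with $\cond(B)\le\beta$ such that at most $k$ singular values of $B^{1/2}SB^{-1/2}$ exceed $\frac12$.
\end{proposition}

\begin{proof}
The operator \eqref{eq:E} differs from $S=S_2S_1$ by a matrix of rank at most $n_c$, which proves necessity. Conversely, let the columns of $U$ be orthonormal left singular vectors for the singular values above $\frac12$. For $P=B^{-1/2}U$ and $R=A^{-H}BP$ we obtain $R^HAP=I$ and $\Pi_A(P,R)=B^{-1/2}UU^HB^{1/2}$. Hence $\norm{(I-\Pi_A(P,R))S}_B\le\frac12$.
\end{proof}

A local smoother does not change the error at points that are far from the support of the residual. At such points all progress is due to the coarse-grid correction. The next lemma makes this precise.

\begin{lemma}\label{lem:krylov}
Let $E$ be an operator \eqref{eq:E} of radius $L$ with $n_c$ coarse variables, and let $\nu\in\N$. There is a subspace $\calK$ with $\dim\calK\le\nu n_c$ and the following property. If $\Omega$ is an index set and $h\in\C^n$ satisfies $(Ah)_k=0$ for all $k$ with $\delta(k,\Omega)<\nu L$, then
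\begin{displaymath}
 \dist(\chi_\Omega h,\chi_\Omega\calK)\le\norm{\pi(E)h}
\end{displaymath}
for every polynomial $\pi$ of degree at most $\nu$ with $\pi(1)=1$.
\end{lemma}

\begin{proof}
Let $S=S_2S_1$ and $\calK=\sum_{i=0}^{\nu-1}\calR(S^iS_2P)$. For $0\le a\le\nu$ we have
\begin{displaymath}
 S^a-E^a=\sum_{i=0}^{a-1}S^i(S-E)E^{a-1-i}\qquad\text{and}\qquad\calR(S-E)\subseteq\calR(S_2P).
\end{displaymath}
Therefore $\pi(S)h-\pi(E)h\in\calK$. Since $S^a$ is a smoothing step of radius $\nu L$, the assumption on $h$ gives $\chi_\Omega S^ah=\chi_\Omega h$. With $\pi(1)=1$ it follows that
\begin{displaymath}
 \chi_\Omega h=\chi_\Omega\pi(S)h\in\chi_\Omega\pi(E)h+\chi_\Omega\calK.\qedhere
\end{displaymath}
\end{proof}

\section{The multilevel method}\label{sec:method}

The construction uses $A$, $G$, $\kappa$ and a target convergence factor $\varepsilon\in(0,\frac12]$. It uses neither $\beta$ nor any of the two-grid methods in Definition~\ref{def:nopt}.

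\subsection{The aggregates}

We need nested partitions of the indices that can be colored such that aggregates of one color are far apart.

\begin{definition}\label{def:agg}
Let $p\ge1$ and $b\ge8$ be integers, let $D_\ell=b^\ell$, and let $J$ be the smallest integer with $D_{J-1}\ge n$. A \emph{$(p,b)$-aggregation} is a sequence of partitions $\calQ_0,\dots,\calQ_J$ of $\{1,\dots,n\}$ such that $\calQ_0$ consists of singletons and the following holds for $1\le\ell\le J$.
\begin{enumerate}
 \item[(1)] Every $Q\in\calQ_\ell$ is a union of elements of $\calQ_{\ell-1}$ and has diameter at most $D_\ell$.
 \item[(2)] The elements of $\calQ_\ell$ are colored with at most $p$ colors, and distinct elements of the same color have distance greater than $8D_{\ell-1}$.
\end{enumerate}
\end{definition}

Consider a grid $\{1,\dots,N\}^d$ in which points at maximum norm distance one are adjacent. The cubes of side $8^\ell$, colored by the parities of their positions, form a $(2^d,8)$-aggregation. For a general graph we use the ball growing technique for low diameter decompositions \cite{LS,ABCP}.

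\begin{lemma}\label{lem:agg}
Let $p=\lfloor\log_2n\rfloor+1$ and let $b\ge60p$ be an integer. Every graph $G$ has a $(p,b)$-aggregation. It can be computed with $O(pJ(n+n_e))$ operations, where $n_e$ is the number of edges.
\end{lemma}

\begin{proof}
We first show that for $t\in\N$ the vertices can be partitioned into clusters of diameter at most $2(3p-1)t$, with $p$ colors, such that clusters of one color have distance greater than $t$.

Each color is produced in one round. A round starts with a fresh copy $H$ of $G$, and all vertices that are not yet in a cluster are declared available. As long as there is an available vertex $v$, we do the following. Let $K_i$ be the ball of radius $it$ around $v$ in $H$. Let $a_i$ be the number of available vertices in $K_i$, and let $u_i=\sum_{k\in K_i}(1+\deg_Gk)$. Choose the smallest $i\ge0$ with
\begin{displaymath}
 a_{i+1}\le2a_i\qquad\text{and}\qquad u_{i+1}\le2u_i .
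\end{displaymath}
The product $a_iu_i$ lies between $1$ and $n^3$ and more than doubles whenever this test fails. Hence $i\le3\log_2n<3p$. The available vertices of $K_i$ form a new cluster. We delete $K_i$ from $H$ and declare all vertices of $K_{i+1}$ unavailable.

During the round, every available vertex has distance greater than $t$ in $G$ from every deleted vertex. Indeed, if this holds before a step, then a path of length at most $t$ from an available vertex lies in $H$. If such a path reaches $K_i$, its starting point lies in $K_{i+1}$ and becomes unavailable. Thus the clusters of one round have distance greater than $t$. Because $a_{i+1}\le2a_i$, a round places at least half of the remaining vertices in clusters, and $p$ rounds suffice. The breadth-first search for one cluster costs $O(u_{i+1})=O(u_i)$ operations. The deleted sets are disjoint, so a round costs $O(n+n_e)$.

Given $\calQ_{\ell-1}$, apply this with $t=10D_{\ell-1}$. Choose one vertex in each element of $\calQ_{\ell-1}$ and merge those elements whose chosen vertices lie in the same cluster. The resulting aggregate inherits the color of the cluster and lies within distance $D_{\ell-1}$ of it. Aggregates of one color therefore have distance greater than $8D_{\ell-1}$. Their diameters are at most $20(3p-1)D_{\ell-1}+2D_{\ell-1}\le D_\ell$.
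\end{proof}

From now on we fix a $(p,b)$-aggregation. For $Q\in\calQ_\ell$ with $\ell\ge1$ we define two patches. The patch $Q'$ is the union of all elements of $\calQ_{\ell-1}$ that meet $N_{D_{\ell-1}}(Q)$. The patch $Q''$ is the union of all those that meet $N_1(Q')$. Then
\begin{equation}\label{eq:patch}
 N_{D_{\ell-1}}(Q)\subseteq Q'\subseteq N_{2D_{\ell-1}}(Q),\qquad
 Q'\subseteq Q''\subseteq N_{4D_{\ell-1}}(Q),\qquad
 \chi_{Q'}A=\chi_{Q'}A\chi_{Q''}.
\end{equation}
The patches $Q''$ of one color are pairwise disjoint. In particular, every index lies in at most $p$ patches $Q''$ of a given level.

\subsection{Local eigenvalue problems and smoothing}

We use the regularization parameter
\begin{equation}\label{eq:eta}
 \eta=\varepsilon\,(11p\kappa^2)^{-J/2}
\end{equation}
and construct nested spaces
\begin{displaymath}
 \C^n=\calV_0\supseteq\calV_1\supseteq\dots\supseteq\calV_J,\qquad
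 \calV_\ell=\bigoplus_{Q\in\calQ_\ell}\calV_Q,\qquad \calV_Q\subseteq\calR(\chi_Q).
\end{displaymath}
Suppose that $\calV_{\ell-1}$ is given. It is invariant under $\chi_\Omega$ whenever $\Omega$ is a union of elements of $\calQ_{\ell-1}$. For $Q\in\calQ_\ell$ we equip the space $\calY_Q=\chi_{Q''}\calV_{\ell-1}$ with the inner product
\begin{displaymath}
 \langle v,w\rangle_Q=\langle\chi_{Q'}Av,\chi_{Q'}Aw\rangle+\eta^2\langle v,w\rangle
\end{displaymath}
and the induced norm $\norm{\cdot}_Q$. We consider the Hermitian definite eigenvalue problem of finding $\mu$ and $0\ne v\in\calY_Q$ with
\begin{equation}\label{eq:eig}
 \langle\chi_Qv,w\rangle=\mu\,\langle v,w\rangle_Q\qquad\text{for all }w\in\calY_Q.
\end{equation}
Let $\calZ_Q$ be the span of the eigenvectors with $\mu>9\kappa^2$, and set $\calV_Q=\chi_Q\calZ_Q\subseteq\calV_{\ell-1}$. Expansion in an eigenbasis of \eqref{eq:eig} shows that
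\begin{align}
 \norm{\chi_Qw}&>3\kappa\norm{w}_Q&&\text{for all }0\ne w\in\calZ_Q,\label{eq:kept}\\
 \dist(\chi_Qw,\calV_Q)&\le3\kappa\norm{w}_Q&&\text{for all }w\in\calY_Q.\label{eq:dropped}
\end{align}
By \eqref{eq:kept}, $\calV_Q$ and $\calZ_Q$ have the same dimension. We write
\begin{displaymath}
 m_Q=\dim\calV_Q,\qquad n_\ell=\dim\calV_\ell=\sum_{Q\in\calQ_\ell}m_Q,\qquad \overline m_\ell=\max_{Q\in\calQ_\ell}m_Q .
\end{displaymath}

The smoother uses the same local data. For a residual $r\in\C^n$ let $y_Q(r)$ be the unique solution of
\begin{equation}\label{eq:ls}
 \min_{y\in\calY_Q}\ \norm{\chi_{Q'}(r-Ay)}^2+\eta^2\norm{y}^2,
\end{equation}
and define $X_\ell\in\C^{n\times n}$ by $X_\ell r=\sum_{Q\in\calQ_\ell}\chi_Qy_Q(r)$. The error operators of the first $\ell$ steps and of the complete method are
\begin{equation}\label{eq:EV}
 S^{(\ell)}=(I-X_\ell A)\cdots(I-X_1A)\qquad\text{and}\qquad E_V=S^{(J)}.
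\end{equation}

\subsection{The V-cycle}

We now write \eqref{eq:EV} as a V-cycle. Let the columns of $V_\ell$ consist of orthonormal bases of the spaces $\calV_Q$, $Q\in\calQ_\ell$. Let the columns of $U_\ell$ consist of orthonormal bases of the spaces $\chi_QA\calV_\ell$, $Q\in\calQ_\ell$. We take $V_0=U_0=I$. Since the spaces $\calV_\ell$ and the partitions are nested, we have
\begin{displaymath}
 V_\ell=V_{\ell-1}P_\ell\qquad\text{and}\qquad U_\ell=U_{\ell-1}R_\ell .
\end{displaymath}
The interpolation $P_\ell$ and the restriction $R_\ell$ have orthonormal columns. They are block diagonal, with one rectangular block for each $Q\in\calQ_\ell$. The coarse matrices are $A_0=A$ and
\begin{equation}\label{eq:coarse}
 A_\ell=R_\ell^HA_{\ell-1}P_\ell=U_\ell^HAV_\ell,\qquad\text{and they satisfy}\qquad AV_\ell=U_\ell A_\ell .
\end{equation}
The last identity holds because $A\calV_\ell\subseteq\calR(U_\ell)$. In general $A_\ell$ has more rows than columns, so the coarse problems are least squares problems. By \eqref{eq:scale} and \eqref{eq:coarse}, all $n_\ell$ singular values of $A_\ell$ lie in $[1/\kappa,1]$. If $A$ is real, all these matrices can be chosen real.

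For $Q\in\calQ_\ell$ let $Z_Q$ be the submatrix of $A_{\ell-1}$ with the rows that belong to $Q'$ and the columns that belong to $Q''$. By \eqref{eq:coarse}, the Gram matrix of $\langle\cdot,\cdot\rangle_Q$ is $Z_Q^HZ_Q+\eta^2I$. The coefficient vector of $y_Q(r)$ is obtained by applying
\begin{equation}\label{eq:localinv}
 (Z_Q^HZ_Q+\eta^2I)^{-1}Z_Q^H
\end{equation}
to the part of $U_{\ell-1}^Hr$ that belongs to $Q'$. Hence $X_\ell=V_{\ell-1}Y_{\ell-1}U_{\ell-1}^H$, where block row $Q$ of $Y_{\ell-1}$ consists of the rows of \eqref{eq:localinv} that belong to $Q$, padded with zeros. Thus level $\ell$ is computed from $A_{\ell-1}$ alone, and $U_\ell$ and $V_\ell$ are never formed.

Given an approximation $x$, one cycle sets $r_0=f-Ax$, computes
\begin{displaymath}
 c_\ell=Y_\ell r_\ell,\qquad r_{\ell+1}=R_{\ell+1}^H(r_\ell-A_\ell c_\ell)\qquad\text{for }\ell=0,\dots,J-1,
\end{displaymath}
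and returns $x+c_0+P_1(c_1+P_2(c_2+\dots+P_{J-1}c_{J-1}))$. Let $e_0=A^{-1}f-x$ and $e_\ell=S^{(\ell)}e_0$. Induction gives $r_\ell=U_\ell^HAe_\ell$ and $e_{\ell+1}=e_\ell-V_\ell c_\ell$. So this V-cycle, with one pre-smoothing step per level, has the error operator $E_V$.

The individual smoothing steps need not be contractions. What they achieve is that the error lies almost in the next coarse space.

\begin{theorem}\label{thm:conv}
Let $A$ satisfy \eqref{eq:scale}. For all $e_0\in\C^n$ and $1\le\ell\le J$ we have
\begin{equation}\label{eq:conv}
 \dist(S^{(\ell)}e_0,\calV_\ell)\le\varepsilon\,(11p\kappa^2)^{(\ell-J)/2}\,\norm{e_0}.
\end{equation}
Moreover, $\calV_J=\{0\}$ and $\norm{E_V}\le\varepsilon$.
\end{theorem}

\begin{proof}
Let $e_\ell=S^{(\ell)}e_0$ and
\begin{displaymath}
 \Phi_\ell=\dist(e_\ell,\calV_\ell)^2+\eta^2\norm{e_\ell}^2,
\end{displaymath}
so that $\Phi_0=\eta^2\norm{e_0}^2$. Fix $\ell\ge1$ and write $e_{\ell-1}=v+g$ with $v\in\calV_{\ell-1}$ and $g\perp\calV_{\ell-1}$. Then $\Phi_{\ell-1}=(1+\eta^2)\norm{g}^2+\eta^2\norm{v}^2$.

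For $Q\in\calQ_\ell$ put $v_Q=\chi_{Q''}v\in\calY_Q$, $y_Q=y_Q(Ae_{\ell-1})$ and $w_Q=v_Q-y_Q$. Define $T_Qy=(\chi_{Q'}Ay,\eta y)$ for $y\in\calY_Q$, so that $\norm{T_Qy}=\norm{y}_Q$. By \eqref{eq:ls}, $T_Qy_Q$ is the orthogonal projection onto $\calR(T_Q)$ of the vector
\begin{displaymath}
 (\chi_{Q'}Ae_{\ell-1},0)=T_Qv_Q+(\chi_{Q'}Ag,-\eta v_Q),
\end{displaymath}
where we used the last identity in \eqref{eq:patch}. Hence $-T_Qw_Q$ is the orthogonal projection of $(\chi_{Q'}Ag,-\eta v_Q)$. Every index lies in at most $p$ patches and $\norm{A}\le1$. Therefore
\begin{equation}\label{eq:sumw}
 \sum_{Q\in\calQ_\ell}\norm{w_Q}_Q^2
 \le\sum_{Q\in\calQ_\ell}\left(\norm{\chi_{Q'}Ag}^2+\eta^2\norm{\chi_{Q''}v}^2\right)\le p\,\Phi_{\ell-1}.
\end{equation}

Since $v=\sum_Q\chi_Qv_Q$, the new error is $e_\ell=g+\sum_Q\chi_Qw_Q$. The vectors $\chi_Qw_Q$ have disjoint supports and lie in $\calV_{\ell-1}$, and $g$ is orthogonal to $\calV_{\ell-1}\supseteq\calV_\ell$. With \eqref{eq:dropped} and \eqref{eq:sumw} we obtain
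\begin{align*}
 \Phi_\ell&=(1+\eta^2)\norm{g}^2+\sum_{Q\in\calQ_\ell}\left(\dist(\chi_Qw_Q,\calV_Q)^2+\eta^2\norm{\chi_Qw_Q}^2\right)\\
 &\le\Phi_{\ell-1}+(9\kappa^2+1)\,p\,\Phi_{\ell-1}\le11p\kappa^2\,\Phi_{\ell-1}.
\end{align*}
Together with \eqref{eq:eta} this proves \eqref{eq:conv}.

Finally, let $Q\in\calQ_J$. Every aggregate has finite diameter and $D_{J-1}\ge n$, so $Q'=Q''$ is the connected component of $G$ that contains $Q$. For $w\in\calY_Q$ this gives $\chi_{Q'}Aw=Aw$ and
\begin{displaymath}
 \norm{\chi_Qw}\le\norm{w}\le\kappa\norm{Aw}\le\kappa\norm{w}_Q .
\end{displaymath}
By \eqref{eq:kept} we have $\calZ_Q=\{0\}$. Hence $\calV_J=\{0\}$, and \eqref{eq:conv} for $\ell=J$ states that $\norm{E_V}\le\varepsilon$.
\end{proof}

In any other inner product we get $\norm{E_V}_B\le\varepsilon\sqrt{\cond(B)}$. If the cycle is stopped on an intermediate level and the least squares problem there is solved exactly, we obtain a two-grid method with local and exactly compatible transfer operators.

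\begin{corollary}\label{cor:compatible}
Let $B=A^HA$ and $1\le\ell<J$. The projection $\Pi=\Pi_A(V_\ell,AV_\ell)$ is $B$-orthogonal and $\norm{(I-\Pi)S^{(\ell)}}_B\le\varepsilon$.
\end{corollary}

\begin{proof}
We have $\Pi=V_\ell(V_\ell^HBV_\ell)^{-1}V_\ell^HB$, which is the $B$-orthogonal projection onto $\calV_\ell$. By \eqref{eq:scale} and \eqref{eq:conv},
\begin{displaymath}
 \norm{A(I-\Pi)S^{(\ell)}e_0}\le\dist(S^{(\ell)}e_0,\calV_\ell)\le\frac{\varepsilon}{\kappa}\norm{e_0}\le\varepsilon\norm{Ae_0}.\qedhere
\end{displaymath}
\end{proof}

\section{Nearly optimal transfer operators}\label{sec:opt}

It remains to bound the size of the coarse spaces. By \eqref{eq:kept}, every vector selected in \eqref{eq:eig} almost satisfies the original homogeneous equations on $Q'$, whatever happened on the finer levels. The following lemma turns this observation into a bound for the dimensions.

\begin{lemma}\label{lem:count}
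Let $1\le\ell\le J$, let $\calF\subseteq\calQ_\ell$ consist of aggregates of one color, and put $\Omega=\bigcup_{Q\in\calF}Q$ and $\Omega'=\bigcup_{Q\in\calF}Q'$. Suppose that a subspace $\calC\subseteq\C^n$ satisfies
\begin{equation}\label{eq:C}
 \dist(\chi_\Omega h,\calC)\le\eta\norm{h}\qquad\text{for all $h\in\C^n$ with }\chi_{\Omega'}Ah=0 .
\end{equation}
Then $\sum_{Q\in\calF}m_Q\le\dim\calC$.
\end{lemma}

\begin{proof}
The spaces $\calZ_Q$, $Q\in\calF$, are supported on the disjoint patches $Q''$, so their sum has dimension $\sum_{Q\in\calF}m_Q$. Suppose that this exceeds $\dim\calC$. Then there is a vector $w=\sum_{Q\in\calF}w_Q\neq0$ with $w_Q\in\calZ_Q$ and $\chi_\Omega w\perp\calC$. By \eqref{eq:patch} we have $\chi_Qw=\chi_Qw_Q$ and $\chi_{Q'}Aw=\chi_{Q'}Aw_Q$. Hence
\begin{displaymath}
 t^2:=\norm{\chi_{\Omega'}Aw}^2+\eta^2\norm{w}^2=\sum_{Q\in\calF}\norm{w_Q}_Q^2,
\end{displaymath}
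and \eqref{eq:kept} gives $\norm{\chi_\Omega w}>3\kappa t$.

Let $u=A^{-1}\chi_{\Omega'}Aw$ and $h=w-u$. Then $\norm{u}\le\kappa t$ and $\chi_{\Omega'}Ah=0$. Using \eqref{eq:C} and $\eta\le1\le\kappa$ we find
\begin{displaymath}
 \norm{\chi_\Omega w}=\dist(\chi_\Omega w,\calC)\le\norm{u}+\eta\norm{h}\le2\norm{u}+\eta\norm{w}\le3\kappa t,
\end{displaymath}
which is a contradiction.
\end{proof}

The space $\calC$ need not have a local basis, and its dimension is counted only once for all aggregates of a color. This is why we can compare with dense transfer operators. We now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ be any nonsingular matrix with \eqref{eq:scale}, let $0<\varepsilon\le\frac12$, and construct the hierarchy of Section~\ref{sec:method} from a $(p,b)$-aggregation. Then $\norm{E_V}\le\varepsilon$, and for every $\beta\ge1$ and every level $1\le\ell\le J$ we have
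\begin{equation}\label{eq:main}
 \nopt(2D_\ell,\beta)\ \le\ n_\ell\ \le\ p\Lambda\;\nopt\!\left(\left\lfloor\frac{D_\ell}{b\Lambda}\right\rfloor,\beta\right),
 \qquad\text{where }\Lambda=\left\lceil\log_2\frac{\sqrt\beta}{\eta}\right\rceil .
\end{equation}
For every graph the aggregation can be chosen such that $p,b=O(\log n)$ and
\begin{equation}\label{eq:Lambda}
 \Lambda=O\bigl(\log n\,\log(2\kappa)+\log(\beta/\varepsilon)\bigr),
\end{equation}
with absolute constants.
\end{theorem}

\begin{proof}
The bound for $E_V$ is Theorem~\ref{thm:conv}.

For the upper bound in \eqref{eq:main} let $L=\lfloor D_{\ell-1}/\Lambda\rfloor$. Choose a two-grid operator $E$ of radius $L$ with $n_c=\nopt(L,\beta)$ and a matrix $B$ as in Definition~\ref{def:nopt}. Then
\begin{displaymath}
 \norm{E^\Lambda}\le\sqrt\beta\,\norm{E}_B^\Lambda\le\sqrt\beta\,2^{-\Lambda}\le\eta .
\end{displaymath}
Let $\calK$ be the space of Lemma~\ref{lem:krylov} for $\nu=\Lambda$. Let $\calF$ be a color class of $\calQ_\ell$, with $\Omega$ and $\Omega'$ as in Lemma~\ref{lem:count}. Since $\Lambda L\le D_{\ell-1}$, \eqref{eq:patch} gives $N_{\Lambda L}(\Omega)\subseteq\Omega'$. Lemma~\ref{lem:krylov} with $\pi(z)=z^\Lambda$ now shows that $\calC=\chi_\Omega\calK$ satisfies \eqref{eq:C}. Thus $\sum_{Q\in\calF}m_Q\le\Lambda n_c$, and summation over the colors yields $n_\ell\le p\Lambda n_c$.

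For the lower bound, note that a nonzero entry of $X_i$ has its row in some $Q\in\calQ_i$ and its column in $Q'$. By \eqref{eq:patch}, $I-X_iA$ is therefore a smoothing step of radius $D_i+3D_{i-1}\le\frac{11}{8}D_i$. Because $\sum_{i=1}^\ell D_i\le\frac87D_\ell$, the product $S^{(\ell)}$ is a smoothing step of radius $2D_\ell$. By \eqref{eq:conv} we have $\norm{(I-V_\ell V_\ell^H)S^{(\ell)}}\le\frac12$. Hence at most $n_\ell$ singular values of $S^{(\ell)}$ exceed $\frac12$, and Proposition~\ref{prop:sv} applies with $B=I$.

Finally, take the aggregation of Lemma~\ref{lem:agg} with $b=60p$. Then $J<2+\log_bn$, so that $J\log(11p)\le J\log b=O(\log n)$. Now \eqref{eq:Lambda} follows from \eqref{eq:eta}.
\end{proof}

Since $\nopt$ is monotone, \eqref{eq:main} gives the estimate in the introduction with $\Theta=pb\Lambda$. The theorem can also be read as a computable lower bound. If the construction produces $n_\ell$ variables, then no two-grid method of radius $\lfloor D_{\ell-1}/\Lambda\rfloor$ with fewer than $n_\ell/(p\Lambda)$ coarse variables halves the error in any $B$-norm with $\cond(B)\le\beta$.

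\begin{remark}
The comparison extends to Krylov acceleration. After $\nu$ steps of GMRES preconditioned with \eqref{eq:E}, the error is $\pi(E)e_0$, where $\pi$ depends on $e_0$, has degree at most $\nu$ and satisfies $\pi(1)=1$. The space $\calK$ in Lemma~\ref{lem:krylov} does not depend on $\pi$. Suppose that $E$ has radius $L$ and that $\nu$ steps reduce the Euclidean norm of every initial error by the factor $\eta$. Then the same proof gives $n_\ell\le p\nu n_c$ on all levels with $D_{\ell-1}\ge\nu L$.
\end{remark}

\subsection{The computational work}

The blocks of the coarse matrices are dense, so the work also depends on how the $n_\ell$ variables are distributed among the aggregates. Theorem~\ref{thm:main} says nothing about this distribution. However, the variables cannot concentrate arbitrarily.

\begin{lemma}\label{lem:local}
Let $Q\in\calQ_\ell$ with $\ell\ge1$, and let $F_Q=\chi_QA^{-1}(I-\chi_{Q'})$. Then $m_Q$ is at most the number of singular values of $F_Q$ that exceed $\eta$. Moreover, $m_Q\le2|Q'|/D_{\ell-1}$.
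\end{lemma}

\begin{proof}
If $\chi_{Q'}Ah=0$, then $\chi_Qh=F_QAh$, and $\norm{Ah}\le\norm{h}$. The first claim thus follows from Lemma~\ref{lem:count} with $\calF=\{Q\}$, where $\calC$ is spanned by the left singular vectors of $F_Q$ for the singular values above $\eta$.

For $r=1,\dots,D_{\ell-1}$ the sets $\Sigma_r=\{k:\delta(k,Q)=r\}$ are disjoint subsets of $Q'$. Choose $r$ with $|\Sigma_r|\le|Q'|/D_{\ell-1}$ and let $\Omega=N_r(Q)$. From $Q\subseteq\Omega\subseteq Q'$ we obtain
\begin{displaymath}
 F_Q=\chi_QA^{-1}(A\chi_\Omega-\chi_\Omega A)A^{-1}(I-\chi_{Q'}).
\end{displaymath}
Every nonzero entry of $A\chi_\Omega-\chi_\Omega A$ has its row or its column in $\Sigma_r$. Hence $F_Q$ has rank at most $2|\Sigma_r|$, which proves the second claim.
\end{proof}

For the operation count we need an assumption on the graph.

\begin{definition}\label{def:dim}
The graph $G$ is \emph{$d$-dimensional} with constant $q$ if, for all $1\le r\le r'$, any set of vertices that lies in a ball of radius $r'$ and has pairwise distances at least $r$ has at most $q(r'/r)^d$ elements.
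\end{definition}

Examples are $d$-dimensional grids and shape regular quasi-uniform meshes of a fixed bounded Lipschitz domain in $\mathbb{R}^d$, with a bounded number of unknowns per node.

We count operations in exact arithmetic. As usual, we charge $O(s^3)$ operations for a product, an inversion, an orthogonalization or a Hermitian definite eigenvalue problem of size $s$. We write $\tO(F)$ for a quantity bounded by $C(pb\Lambda)^CF$, where $C$ depends only on $d$, $q$ and the constants $K$, $\alpha$ below. For the aggregation of Lemma~\ref{lem:agg} with $b=60p$, and for cubes on a grid, the hidden factor is polylogarithmic in $n\kappa\beta/\varepsilon$.

\begin{theorem}\label{thm:work}
In the setting of Theorem~\ref{thm:main}, let $G$ be $d$-dimensional with $d\ge1$, and let the aggregation be that of Lemma~\ref{lem:agg} or be given.
\begin{enumerate}
 \item[(1)] One cycle costs $\tO\bigl(\sum_{\ell=0}^{J-1}n_\ell\overline m_\ell\bigr)$ operations, and the setup costs $\tO\bigl(\sum_{\ell=0}^{J-1}n_\ell\overline m_\ell^2\bigr)$ operations.
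 \item[(2)] Suppose that for some $\beta\ge1$, $K\ge1$ and $\alpha>0$ we have
 \begin{equation}\label{eq:hyp}
  \nopt(L,\beta)\le K\left(1+\frac{n}{L^\alpha}\right)\qquad\text{for all }L\in\N .
 \end{equation}
 Then one cycle and the setup cost, respectively,
 \begin{equation}\label{eq:work}
  \tO\left(n+n^{\frac{2(d-1)}{d-1+\alpha}}\right)\qquad\text{and}\qquad\tO\left(n+n^{\frac{3(d-1)}{d-1+\alpha}}\right)
 \end{equation}
 operations. In particular, one cycle costs $\tO(n)$ operations if $\alpha\ge d-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The degrees in $G$ are at most $q$. Hence the aggregation of Lemma~\ref{lem:agg}, the patches and the adjacency of aggregates can be computed with $\tO(n)$ operations. Here and below we use $J\le\Lambda$.

Fix $\ell\ge1$. A ball of radius $3D_\ell$ meets at most $\Delta=pq(3b^2)^d$ aggregates of level $\ell-1$, and hence at most $\Delta$ aggregates of level $\ell$. For $\ell\ge2$ this follows from Definition~\ref{def:dim} with $r=D_{\ell-2}$, applied to each color. For $\ell=1$ it follows with $r=1$.

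The number of rows of $A_{\ell-1}$ that belong to $T\in\calQ_{\ell-1}$ is $\dim\chi_TA\calV_{\ell-1}$. This is at most the total dimension of the local spaces of the aggregates of level $\ell-1$ within distance one of $T$. Thus $T$ has at most $\Delta\overline m_{\ell-1}$ rows, and $A_{\ell-1}$ has at most $\Delta n_{\ell-1}$ rows. For $Q\in\calQ_\ell$ let $s_Q$ be the total number of rows and columns of $A_{\ell-1}$ that belong to aggregates $T\in\calQ_{\ell-1}$ with $\delta(T,Q)\le2D_\ell$. Each $Q$ is related in this way to at most $\Delta$ aggregates $T$, and vice versa. Therefore
\begin{equation}\label{eq:s}
 \max_Qs_Q\le2\Delta^2\overline m_{\ell-1}\qquad\text{and}\qquad\sum_Qs_Q\le2\Delta^2n_{\ell-1}.
\end{equation}

For each $Q$ the setup solves \eqref{eq:eig}, forms \eqref{eq:localinv} and orthonormalizes a basis of $\calV_Q$. It then forms block row $Q$ of $A_{\ell-1}P_\ell$. An orthonormal basis of the range of this block row is the block of $R_\ell$, and one more product gives block row $Q$ of $A_\ell$. The patch $Q''$ and all aggregates of level $\ell$ adjacent to $Q$ lie in $N_{2D_\ell}(Q)$. So all these matrices have size at most $s_Q$, and the work is $O(s_Q^3)$. In a cycle, the products with block row $Q$ of $Y_{\ell-1}$, $A_{\ell-1}$, $R_\ell^H$ and $P_\ell$ cost $O(s_Q^2)$. Now (1) follows from \eqref{eq:s}.

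(2) We claim that for $0\le\ell<J$,
\begin{equation}\label{eq:sizes}
 n_\ell=\tO(1+nD_\ell^{-\alpha})\qquad\text{and}\qquad\overline m_\ell=\tO(D_\ell^{d-1}).
\end{equation}
If $D_\ell<b\Lambda$, the first bound follows from $n_\ell\le n$. Otherwise $\lfloor D_\ell/(b\Lambda)\rfloor\ge D_\ell/(2b\Lambda)$, and it follows from \eqref{eq:main} and \eqref{eq:hyp}. The second bound is clear for $\ell=0$. For $\ell\ge1$ it follows from Lemma~\ref{lem:local}, because $Q'$ lies in a ball of radius $2D_\ell$ and so $|Q'|\le q(2D_\ell)^d$.

We also have $\overline m_\ell\le n_\ell$. Let $\omega\in\{2,3\}$. Levels with $nD_\ell^{-\alpha}<1$ satisfy $n_\ell\overline m_\ell^{\omega-1}=\tO(1)$. On the other levels \eqref{eq:sizes} gives $n_\ell\overline m_\ell^{\omega-1}=\tO(\varphi(D_\ell))$ with
\begin{displaymath}
 \varphi(x)=nx^{-\alpha}\min\{x^{d-1},nx^{-\alpha}\}^{\omega-1},\qquad x\ge1 .
\end{displaymath}
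Let $x_*=n^{1/(d-1+\alpha)}$. The function $\varphi$ is a multiple of a power of $x$ on $[1,x_*]$ and decreases for $x\ge x_*$. Its maximum is therefore $\varphi(1)=n$ or $\varphi(x_*)=n^{\omega(d-1)/(d-1+\alpha)}$. With (1) this proves \eqref{eq:work}.
\end{proof}

Standard coarsening corresponds to $\alpha=d$. In this case the cycle has nearly linear cost in every dimension. The setup costs $\tO(n)$ for $d=2$ and $\tO(n^{6/5})$ for $d=3$, compared with $O(n^{3/2})$ and $O(n^2)$ for nested dissection \cite{Geo}.

\begin{remark}
Estimates of the type proved in \cite{BH} state that well separated blocks of $A^{-1}$ have small numerical rank. If every $F_Q$ has only $\tO(1)$ singular values above $\eta$, then Lemma~\ref{lem:local} and Theorem~\ref{thm:work}~(1) give the cost $\tO(n)$ for both the setup and the cycle in every dimension. No assumption on Schur complements or principal submatrices is needed for this.
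\end{remark}

\begin{remark}
The parameter $\eta$ is very small. In general $\log(1/\eta)$ is only bounded as in \eqref{eq:Lambda}, and we do not analyze rounding errors. For fixed $\theta>0$ one can use $b=\max\{60p,\lceil n^\theta\rceil\}$ in Lemma~\ref{lem:agg}. Then $J\le2+1/\theta$, so $1/\eta$ is polynomially bounded in $n\kappa/\varepsilon$. The price is an additional factor $n^{O(\theta)}$ in our estimates.
\end{remark}

Since the benchmark admits dense transfer operators, \eqref{eq:hyp} can be verified by counting singular values. Nothing has to be known about the singular vectors.

\begin{corollary}\label{cor:weyl}
Let $A$ satisfy \eqref{eq:scale} and let $G$ be $d$-dimensional. Suppose that one of the following conditions holds for all $\tau>0$, with constants $K\ge1$ and $\alpha>0$.
\begin{enumerate}
 \item[(1)] At most $K(1+n\tau^\alpha)$ singular values of $A$ are smaller than $\tau$.
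 \item[(2)] $A$ is HPD and at most $K(1+n\tau^\alpha)$ of its eigenvalues are smaller than $\tau^2$.
\end{enumerate}
Then the bounds \eqref{eq:work} hold with $\beta=1$. In particular, for $\alpha\ge d-1$ the V-cycle reduces the error by the factor $\varepsilon$ with $\tO(n)$ operations.
\end{corollary}

\begin{proof}
Let $T_k$ be the Chebyshev polynomial of degree $k$. We use the well-known smoothing polynomial $\pi_\nu$ of degree $\nu$ (see, e.g., \cite{Lot}) defined by
\begin{displaymath}
 \pi_\nu(t^2)=\frac{(-1)^\nu\,T_{2\nu+1}(t)}{(2\nu+1)\,t}.
\end{displaymath}
It satisfies $\pi_\nu(0)=1$ and $|\pi_\nu(t^2)|\le\frac12$ for $2/(2\nu+1)\le t\le1$. Let $L\in\N$. In case (1), $S=\pi_{\lfloor L/2\rfloor}(A^HA)$ is a Hermitian smoothing step of radius $L$. By Proposition~\ref{prop:sv}, $\nopt(L,1)$ is at most the number of singular values of $A$ below $2/L$. In case (2) we take $S=\pi_L(A)$, and $\nopt(L,1)$ is at most the number of eigenvalues below $1/L^2$. In both cases \eqref{eq:hyp} holds with $2^\alpha K$ in place of $K$.
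\end{proof}

\subsection{Some remarks}

We close with three examples. The first shows how a global count can be available when nothing is known about the local structure of the problem.

\begin{example}
Let $G$ be three-dimensional and $A=\sum_ec_eA_e$, where the $A_e$ are positive semidefinite element matrices of bounded rank and $0<c_e\le1$. Suppose that $A_{\mathrm{ref}}=\sum_eA_e$ has norm at most one and has $O(n\lambda^{3/2})$ eigenvalues below $\lambda$ for every $\lambda>0$. This is the usual Weyl bound for a second-order elliptic system with Dirichlet conditions, such as linear elasticity. Suppose further that, for every $t>0$, only $O(nt^3)$ elements have $c_e<t$. These soft elements may be arranged in any way.

The matrix $A-t\sum_{c_e\ge t}A_e$ is positive semidefinite, and $t\sum_{c_e\ge t}A_e$ differs from $tA_{\mathrm{ref}}$ by a matrix of rank $O(nt^3)$. Hence the number of eigenvalues of $A$ below $\tau^2$ is
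\begin{displaymath}
 O\left(nt^3+n(\tau^2/t)^{3/2}\right)=O(n\tau^2)\qquad\text{for }t=\tau^{2/3}.
\end{displaymath}
In particular we can take $\kappa=O(n)$. Corollary~\ref{cor:weyl} applies with $\alpha=2=d-1$. After a setup of cost $\tO(n^{3/2})$, every right-hand side is solved to relative accuracy $\varepsilon$ with $\tO(n)$ operations.
\end{example}

The next example explains the exponents in \eqref{eq:work} and the threshold $\alpha=d-1$.

\begin{example}
Let $d\ge2$ and $\alpha\ge1$. Let $\widehat A$ be an arbitrary nonsingular matrix of norm at most one on the grid $\{1,\dots,N\}^d$ that couples only adjacent points. We place this grid in a corner of a grid of side $\lceil N^{(d-1+\alpha)/d}\rceil$ and put $A=\widehat A\oplus I$. Then $n$ is of order $N^{d-1+\alpha}$.

Given $L\in\N$, cut the small grid into boxes of side at most $L$, using $\lceil N/L\rceil-1$ cuts per direction. Let $A_D$ arise from $A$ by deleting the couplings between different boxes. Then $A-A_D$ has rank at most $2dN^d/L$, and it vanishes for $L\ge N$. Since $A$ is nonsingular, the nullity of $A_D$ is at most the rank of $A-A_D$. With the pseudoinverse $A_D^\dagger$ we obtain the smoothing step
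\begin{displaymath}
 I-A_D^\dagger A=(I-A_D^\dagger A_D)-A_D^\dagger(A-A_D)
\end{displaymath}
of radius $L$. Its rank is at most $4dN^d/L\le4dn/L^\alpha$ for $L\le N$, and it vanishes for $L\ge N$. By Proposition~\ref{prop:sv}, $A$ satisfies \eqref{eq:hyp} with $\beta=1$ and $K=4d$.

The second terms in \eqref{eq:work} are now of order $N^{2(d-1)}$ and $N^{3(d-1)}$. Up to logarithms these are the solution and factorization costs of classical nested dissection for $\widehat A$. Thus, whenever an exponent in \eqref{eq:work} exceeds one, it can be lowered under \eqref{eq:hyp} only by improving the corresponding count for all grid matrices of polynomially bounded condition number. For the setup, fast matrix multiplication is such an improvement. This argument is a reduction and not an unconditional lower bound.
\end{example}

The last example shows that the restrictions on the smoother and on the norm in Definition~\ref{def:nopt} cannot be dropped.

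\begin{example}
On the grid $\{1,\dots,N\}^d$ let $Z$ be the nilpotent forward shift in the first coordinate $i_1$, and let $A=\frac12(I-Z)$ be the upwind transport matrix. We first show that
\begin{equation}\label{eq:transport}
 \nopt(L,1)\ge N^{d-1}\left\lfloor\frac{N}{3L}\right\rfloor\qquad\text{for }L\in\N .
\end{equation}
Form $\lfloor N/(3L)\rfloor$ slabs, each consisting of $3L$ consecutive layers $i_1=\mathrm{const}$. Let $\Omega$ be the union of their middle thirds. Consider the vectors $h$ that do not depend on $i_1$ within each slab and vanish outside the slabs. They form a space whose dimension is the right-hand side of \eqref{eq:transport}. For these vectors $(Ah)_k=0$ if $\delta(k,\Omega)<L$, and $\norm{\chi_\Omega h}=\norm{h}/\sqrt3$. If $\norm{E}\le\frac12$, then Lemma~\ref{lem:krylov} with $\nu=1$ and $\pi(z)=z$ shows that no such $h\ne0$ has $\chi_\Omega h\perp\chi_\Omega\calK$. This proves \eqref{eq:transport}. For cubic aggregates and $N=6D_\ell$, the lower bound in \eqref{eq:main} gives $n_\ell>0$.

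On the other hand, one Gauss--Seidel sweep in the direction of the flow solves the system without any coarse variables. So the radius of the smoother has to be restricted. Moreover, $Z^L$ is a smoothing step of radius $L$, and $\norm{Z^L}_B\le\frac12$ for the diagonal matrix $B$ with entries $4^{-i_1/L}$. Since $\cond(B)\le4^{N/L}$, we have $\nopt(L,\beta)=0$ as soon as $L\log_2\beta\ge2N=12D_\ell$. Hence the radius in the upper bound of \eqref{eq:main} must be divided by a factor of order at least $\log\beta$.
\end{example}

\section{Conclusions}

We have shown that the theory of optimal two-grid transfer operators also determines, up to polylogarithmic factors, how small the levels of a local multilevel method can be. For every nonsingular matrix, one V-cycle with block diagonal transfer operators competes on all levels with every two-grid method that has a local smoother and halves the error in a $B$-norm of polynomially bounded condition number. The transfer operators of that method may be dense, and neither they nor $B$ have to be known. On $d$-dimensional graphs, the existence of such two-grid methods with $O(1+n/L^{d-1})$ coarse variables for every radius $L$ implies a cycle of nearly linear cost. A count of the small singular values is enough to verify this condition.

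The method as analyzed is not a practical algorithm. Our estimate loses a factor of order $\kappa$ on each level, which forces a very small regularization parameter. We do not know whether this loss can be avoided, or whether the logarithmic factors can be removed when the benchmark is restricted to the Euclidean norm.

\end{document}
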